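# Efficient Certification in Data Markets via Free Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much data a competitive market gives away in order to prove its quality. We work in the free-trial game of Ananthakrishnan, Fallah and Jordan (2026), where sellers commit to trials and a buyer then runs an optimal procurement auction for order $N$ samples. We drop three of its assumptions: our trials have no cap, they are costly to produce, and the buyer may keep them. Our main result is a welfare theorem. For arbitrary menus of trials, every mixed equilibrium minimizes an explicit potential up to a second-order term, and its loss relative to the first best is within a constant factor of a planner's. We then determine the amount of free data in every equilibrium. With two quality levels and enough sellers, the market gives away $(C_\star+o(1))\sqrt{N\log N}$ samples, for an explicit $C_\star$ that does not depend on whether the buyer keeps them. Stronger competition shortens each trial, moving its length from the Chernoff exponent to the Stein exponent. With a positive density of quality levels the market gives away $\Theta(N^{4/5})$ samples, and early stopping lowers this to the optimal $\Theta(N^{3/4})$. If samples are both costless and retained, competition instead eliminates almost all paid trade.

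## 1 Introduction

A buyer of data cannot judge its quality without seeing it, and has no reason to pay for what she has already seen (Arrow, 1962). Free samples are the usual compromise. They work only if sellers release enough data to be told apart, and little enough that something is left to sell. With many sellers both requirements are in doubt. Each seller has only a small chance of recovering the cost of a trial, while many small trials may add up to the buyer's entire demand.

Ananthakrishnan, Fallah and Jordan (2026), henceforth AFJ, introduced a model in which this question can be posed. Each of $K$ sellers commits to a number of free samples. The buyer updates her beliefs about their variances and runs an optimal procurement auction. AFJ show that trials may fail to appear, and that for large $K$ every seller offers the largest trial allowed. In their model trials are capped, cost nothing to produce, and cannot be used for estimation. The amount of disclosure under strong competition is therefore set by the cap, and Arrow's problem does not arise.

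We remove these three assumptions. The buyer's demand is of order $N$, and each free sample costs its seller $\gamma>0$. Our first result allows each seller an arbitrary menu of trials, such as samples from any distribution, sequential tests, announced selections of samples, or outside audits.

**Theorem 1 (Informal).** Every equilibrium minimizes the cost of the trials plus half of the buyer's loss from imperfect selection, up to a second-order term. With evaluation-only trials, its total loss is asymptotically at most twice that of a planner who dictates the trials and observes production costs. With retained trials the factor is $2\gamma/(\gamma-c_{\min})$, where $c_{\min}<\gamma$ is the lowest production cost.

The guarantee is for the loss relative to the first best. In our applications this loss is a vanishing fraction of total cost, so the guarantee is much stronger than a price of anarchy tending to one. It is also precise enough to help identify the equilibria.

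**Theorem 2 (Informal).** Suppose that there are two quality levels and $K\gg\log N$. In every equilibrium about $\min\{K,J^*\}$ sellers offer a trial, where $J^*$ is an explicit multiple of $\sqrt{N/\log N}$. Every trial has about $M\log N$ samples. The coefficient $M$ decreases with competition, from the reciprocal of the Chernoff information to half the reciprocal of the Kullback–Leibler divergence.

In a large market, then, any positive sampling cost reverses the prediction of maximal disclosure. Competition shortens trials, and once $K\gg J^*$ almost all sellers offer none. The buyer nevertheless finds a seller of the best quality and pays for almost all the data she uses. A licence forbidding the reuse of free samples has no first-order effect on the trials.

**Theorem 3 (Informal).** Suppose that quality has a density bounded above and below, and that there are enough sellers. In every equilibrium $\Theta(N^{2/5})$ sellers offer $\Theta(N^{2/5})$ samples each. If sellers can stop a trial that is going badly, the total falls from $\Theta(N^{4/5})$ to $\Theta(N^{3/4})$. No choice of sequential trials has a loss of smaller order.

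Finally, we show that the sampling cost is essential. If trials are costless and the buyer keeps them, strong competition leaves only $o(N)$ paid trade in every equilibrium.

### 1.1 Related Work

**Free samples in data markets.** The closest work is AFJ, from which we take the timing, the buyer's objective and the single-sourcing auction. Drakopoulos and Makhdoumi (2023) study free samples offered by a single seller. Lukyanov and Pototskiy (2026) study the length of a costly trial in a duopoly of forecasters. Anton and Yao (2002) study partial disclosure as a response to Arrow's problem.

**Verifying data quality.** Hu, Wainwright and Bates (2026) test the delivered data after a procurement auction, and Azar et al. (2026) audit a dataset through an interactive proof. These instruments are unavailable both to our buyer and to our planner.

**Competition and disclosure.** Gentzkow and Kamenica (2017) and Au and Kawai (2020) study when competition increases costless disclosure. Cheong and Kim (2004) show that a fixed disclosure cost can suppress disclosure in a large oligopoly. Banerjee, Kempe and Kleinberg (2021) bound the price of anarchy when firms choose threshold tests of their quality.

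**Entry and investment before an auction.** It is classical that paying agents their marginal contributions supports efficient investment, entry and learning (Rogerson, 1992; Levin and Smith, 1994; Bergemann and Välimäki, 2002). Our auction is optimal for the buyer, and such auctions underweight quality (Che, 1993). We must also control all equilibria, and trials that use up demand. The proof of Theorem 1 sums deviation inequalities as in smoothness arguments (Roughgarden, 2015; Feldman et al., 2016).

**The demand for samples.** Moscarini and Smith (2002) show that one decision maker's demand for cheap samples is logarithmic and governed by the exponent of Chernoff (1952). In Theorem 2 the number of competitors selects a point on the error-exponent curve of Hoeffding (1965). The early-stopping trial in Theorem 3 uses the elimination idea from bandit problems. Its threshold $\beta=2$ also appears for infinitely many arms (Carpentier and Valko, 2015).

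## 2 Model

A buyer wants to estimate a parameter $\theta$. Seller $i\in[K]$ can produce independent samples with mean $\theta$ and variance $\sigma_i^2\in[\sigma_L^2,\sigma_H^2]$, where $0<\sigma_L<\sigma_H$. Its private cost per sample $c_i$ has distribution $F$ and density $f$ on $[c_{\min},c_{\max}]$, with $c_{\min}>0$. All variances and costs are independent.

**Timing and information.** Before variances and costs are realized, each seller commits to a *trial* from its own menu. The buyer observes the trials and their outcomes, and then runs an auction. The outcome of seller $i$'s trial determines two numbers:

- $v_i\in[\sigma_L^2,\sigma_H^2]$, the buyer's posterior mean of $\sigma_i^2$;
- $k_i\ge0$, the number of free samples that she keeps.

Formally, a trial is any law of $(v,k)$ together with a finite cost $\kappa\ge\gamma\,\mathbb E k$, where $\gamma>0$ is fixed. Outcomes are independent across sellers and independent of costs. Each menu contains a trial of cost zero. Trials are *evaluation-only* if $k=0$.

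The main example is the *sample trial* of size $m\in\{0,1,2,\dots\}$. It costs $\gamma m$, and has $k=m$ or $k=0$ according to whether the market lets the buyer keep samples. If free samples are produced in the same way as paid ones, then $\gamma=\mathbb E c_i>c_{\min}$.

As in AFJ, beliefs about a seller use only location-invariant statistics of that seller's samples. For Gaussian data, $m$ samples then amount to $(m-1)_+$ independent $\mathcal N(0,\sigma_i^2)$ observations, the Helmert *contrasts*.

**Estimation.** If the buyer purchases $n_i$ samples from seller $i$, her estimate has variance $1/\tau$, where
$$\tau=Z+\sum_i \frac{n_i}{v_i},\qquad Z=\sum_i\frac{k_i}{v_i}.$$
For evaluation-only trials this is the variance of the best weighted average (AFJ, Lemma 1). The same holds for retained Gaussian samples, because their mean is independent of their contrasts given the variance. For other retained trials we take the formula as part of the model. Purchased quantities are real numbers, as in AFJ's relaxed problem.

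**Utility functions.** The buyer minimizes $N^2/\tau$ plus her payments. This is AFJ's objective with $N=\lambda^{-1/2}$. A seller's *rent* is its expected payment minus the expected cost of the samples it sells. Its *profit* is its rent minus the cost of its trial.

**Solution concept.** After the trials, the buyer runs her optimal Bayesian incentive compatible and interim individually rational mechanism. A *profile* specifies an independent, possibly random, choice of trial for each seller. An *equilibrium* is a Nash equilibrium of the trial stage, and may be mixed and asymmetric. Equilibria exist for finite menus. They also exist for sample trials, since rents are $O(N)$ and so only finitely many sizes are undominated.

## 3 The Procurement Subproblem

We first solve the auction and express the rents in a form suited to the trial stage. The following assumption holds throughout.

**Assumption 1 (Regular costs).** The density $f$ is positive and twice continuously differentiable on $[c_{\min},c_{\max}]$. The virtual cost $\psi(c)=c+F(c)/f(c)$ satisfies $\psi'>0$.

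Every smooth, positive, log-concave density qualifies. Seller $i$'s *score* is $s_i=v_i\psi(c_i)$. The next statement is AFJ's Proposition 1, extended to retained samples.

**Proposition 1 (Optimal procurement).** The buyer purchases only from the seller $i$ with the lowest score, and she buys $n_i=v_i(N/\sqrt{s_i}-Z)_+$ samples. Seller $i$'s rent is $\mathbb E[n_iF(c_i)/f(c_i)]$. The buyer's expected cost is at most $2N\,\mathbb E\min_i\sqrt{s_i}$, with equality for evaluation-only trials.

*Proof.* By Myerson (1981), the expected payment to $i$ is at least $\mathbb E[n_i\psi(c_i)]$. Equality can be attained whenever $n_i$ is nonincreasing in $c_i$. We therefore minimize $N^2/\tau+\sum_i s_in_i/v_i$ pointwise. Precision is cheapest from the seller with the lowest score $s$, and the best total is $\tau=\max\{Z,N/\sqrt s\}$. This rule is nonincreasing in each seller's own cost. Buying precision $N/\sqrt s$ regardless of $Z$ would cost at most $2N\sqrt s$, and is optimal when $Z=0$. ∎

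**Notation.** We write $C$ for large and $b$ for small positive constants, which may change from line to line. The symbol $\asymp$ means equality up to such constants. Until the end of Section 4.1 they depend only on $F,\sigma_L,\sigma_H,\gamma$.

The lowest possible score is $s_0=\sigma_L^2c_{\min}$. Define seller $i$'s *gap* by $x_i=2(\sqrt{s_i}-\sqrt{s_0})$, and let $X$ be the largest possible gap. Gap $t$ corresponds to the score $s(t)=(\sqrt{s_0}+t/2)^2$. Integrals in $t$ are over $[0,X]$ unless stated otherwise. For a profile, let
$$x_*=\min_i x_i,\qquad R=\mathbb E x_*,\qquad Y=\text{expected total cost of the trials},\qquad V=\text{total rent}.$$
Note that $\mathbb EZ\le CY$.

Let $g(t,v)=\Pr(x_i\le t\mid v_i=v)$. Let $h(t,v)=F(c)/\psi'(c)$ if some $c\in[c_{\min},c_{\max}]$ satisfies $v\psi(c)=s(t)$, and let $h(t,v)=0$ otherwise. The smallest gap given $v$ is $\underline x(v)=2(\sqrt{vc_{\min}}-\sqrt{s_0})\asymp v-\sigma_L^2$.

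**Lemma 1 (One seller).** For $t\in[0,X]$,
$$g(t,v)\asymp(t-\underline x(v))_+,\qquad |h(t,v)-\tfrac12g(t,v)|\le Ct\,g(t,v).$$

*Proof.* Given $v$, the gap is an increasing function of $c$ with derivative $\asymp1$. It therefore has density $\asymp1$ on an interval that starts at $\underline x(v)$ and has length at least a constant $t_0>0$. This gives the first claim.

Suppose $t\le t_0$. Then either $g=h=0$, or $g=F(c)$ and $h=g/\psi'(c)$. Since $\psi'=2-Ff'/f^2$, we have $|\psi'(c)-2|\le Cg\le Ct$. For $t>t_0$, the bound $0\le h\le Cg$ suffices. ∎

For a profile, put
$$G_i(t)=\mathbb E g(t,v_i),\qquad\Lambda=\sum_iG_i,\qquad S=\prod_i(1-G_i),\qquad S_{-i}=\prod_{j\ne i}(1-G_j).$$
Thus $S(t)=\Pr(x_*>t)$ and $R=\int S$.

**Lemma 2 (The best gap).** Every profile has $\Lambda(2R)\ge1/2$, and $\Lambda(t)\ge bt/R$ for $2R\le t\le X$. On $[0,X]$,
$$(1+\Lambda)^2e^{-\Lambda}\le Ce^{-bt/R},\qquad (1-Ct\Lambda)e^{-\Lambda}\le S\le e^{-\Lambda},\qquad S_{-i}\le(1+Ct)e^{-\Lambda}. \tag{1}$$
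Consequently $R\le\int e^{-\Lambda}\le R+CR^2$ and $\mathbb Ex_*^2\le CR^2$.

*Proof.* The union bound and Markov's inequality give $\Lambda(2R)\ge1-S(2R)\ge1/2$. For $a\ge0$, the ratio $(t-a)_+/t$ is nondecreasing in $t$. By Lemma 1, $\Lambda(t)/t\ge b\Lambda(2R)/R$ for $2R\le t\le X$. This proves the second claim and the first bound in (1).

For the other two bounds, use $G_i\le Ct$ together with $(1-G^2)e^{-G}\le1-G\le e^{-G}$ and $e^{G}\le1+2G$ for $G\in[0,1]$. The consequences follow by integration. ∎

Retained samples reduce the quantity sold. The expected share of demand still available at gap $t$ is
$$D(t)=\mathbb E\Big[\mathbf 1\{x_*>t\}\big(1-Z\sqrt{s(t)}/N\big)_+\Big].$$
It is nonincreasing in $t$. Let $D_i$ be the same quantity with seller $i$ removed from both $x_*$ and $Z$.

**Lemma 3 (Rents).** Fix a profile and let $W_i(v)=N\int h(t,v)D_i(t)\,dt$. If seller $i$ alone switches to a trial with outcome $(v,k)$, its rent $U_i$ satisfies
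$$\mathbb EW_i(v)-CR^2\,\mathbb Ek\;\le\; U_i\;\le\;\mathbb EW_i(v)\;\le\; CNR^2, \tag{2}$$
where $R$ refers to the original profile. Moreover,
$$(1-Ct\Lambda-CY/N)e^{-\Lambda}\le D\le D_i\le S_{-i}, \tag{3}$$
$$V\le\frac N2\int\Lambda e^{-\Lambda}+CNR^2\le CNR,\qquad V\le CN\int D. \tag{4}$$

*Proof.* Suppose first that $k=0$, and let $t(c)$ be the gap at cost $c$. By Proposition 1, the rent given $v$ is
$$\int_{c_{\min}}^{c_{\max}}\frac{vN}{\sqrt{v\psi(c)}}\,D_i(t(c))\,F(c)\,dc.$$
Since $dt=v\psi'(c)\,dc/\sqrt{v\psi(c)}$, this equals $W_i(v)$. Giving away $k$ samples reduces the seller's sale by at most $k$, and only when it wins. The rent lost is at most
$$k\int F(c)S_{-i}(t(c))\,dc\le Ck\int tS_{-i}(t)\,dt\le CkR^2.$$
Likewise $h\le Ct$ gives $W_i\le CNR^2$. This proves (2).

The last two inequalities in (3) are immediate. By independence,
$$\mathbb E[Z\mathbf 1\{x_*>t\}]\le\sum_j\mathbb E[k_j/v_j]\,S_{-j}(t)\le CYe^{-\Lambda(t)}. \tag{5}$$
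Hence $D\ge S-C(Y/N)e^{-\Lambda}$, and (1) gives the first inequality in (3).

The first part of (4) follows by summing (2) over sellers and applying Lemma 1 and (1). For the second part, the winner has $F(c)/f(c)\le Cx_*$ and sells at most $CN(1-Z\sqrt{s(x_*)}/N)_+$ samples. The product of these is at most $CN\int_0^{x_*}(1-Z\sqrt{s(t)}/N)_+\,dt$. Now take expectations. ∎

## 4 Free-Sample Equilibria

### 4.1 Every equilibrium is nearly efficient

If data of the best quality were available at the lowest cost without any trial, the total cost would be $2N\sqrt{s_0}$. We measure losses from this first best. The *buyer's loss* $B$ is her expected cost minus $2N\sqrt{s_0}$. The *social loss* is
$$L=\mathbb E\Big[N^2/\tau+\sum_ic_in_i\Big]+Y-2N\sqrt{s_0}.$$
A *planner* chooses the profile, observes the trial outcomes and the true costs, and then chooses the purchases. Let $L^*$ be the infimum of the planner's social loss. Define the *potential* of a profile by
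$$\Phi=\tfrac12NR+Y,$$
and let $\Phi^*$ be its infimum over profiles.

**Theorem 1 (Welfare theorem for trials).** There is a constant $C$, depending only on $F,\sigma_L,\sigma_H,\gamma$, such that the following hold for all $K$, all $N$, all menus and every equilibrium.

1. $\Phi\le\Phi^*+C(\Phi^*)^2/N$. In particular, $\Phi=O(\Phi^*)$.
2. The expected number of samples sold is within $C\Phi^*$ of the first-best quantity $N\sigma_L/\sqrt{c_{\min}}$.
3. Let $\omega=1$ if all trials are evaluation-only. Otherwise assume $\gamma>c_{\min}$ and let $\omega=1-c_{\min}/\gamma$. Then
$$L^*\le L\le B\le\frac2\omega L^*+C\,\frac{(L^*)^2}{N}.$$

Part 3 also limits the value of commitment to the buyer. She might try to influence the trials through fees, subsidies or invitations. As long as sellers break even and purchases depend only on costs and trial outcomes, her loss remains at least $L^*$.

The idea of the proof is as follows. Under strong competition the winner's cost is near $c_{\min}$, where $\psi'=2$. A seller's rent is then close to half of its marginal contribution $N\int G_iS_{-i}$ to the buyer. Also, $R$ is close to $\int e^{-\Lambda}$, which is convex in $\Lambda$. So a profile that no single seller can improve is close to a global minimizer of $\Phi$. To use this idea we must first exclude equilibria in which competition is weak or free samples have exhausted demand.

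#### 4.1.1 Proof of Theorem 1

**Lemma 4 (Demand survives).** In every equilibrium $Y\le V\le CNR$. There is a constant $u_0\in(0,1)$ such that $D\ge b$ on $[0,u_0R]$.

*Proof.* A trial of cost zero earns nonnegative profit, so $Y\le V$. By (5) and (4),
$$R-\int D\le CY/N\le CV/N\le C\int D.$$
Hence $\int D\ge bR$. Since $D$ is nonincreasing and $D\le Ce^{-bt/R}$, for any $u_1>u_0$ we have
$$\int D\le u_0R+u_1R\,D(u_0R)+CRe^{-bu_1}.$$
Take $u_0$ small and $u_1$ large. ∎

Fix an equilibrium and any other profile, whose quantities we mark with a prime. No seller gains by switching alone to its primed strategy. We sum these inequalities and apply (2), Lemma 1 and $D_i\ge D$:
$$V-Y\;\ge\;\frac N2\int(1-Ct)_+\,\Lambda'D-(1+CR^2)Y'. \tag{6}$$

**A bound up to constants.** We first show that $R\le C\Phi'/N$. Decrease $u_0$ if necessary so that $1-Ct\ge1/2$ on $[0,u_0X]$. If $R'\ge u_0R/4$, the claim holds. Otherwise Lemma 2 gives $\Lambda'(t)\ge bt/R'$ on $[u_0R/2,u_0R]$. By (6) and Lemma 4,
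$$CNR\ge bNR^2/R'-CY'.$$
So either $Y'\ge NR$ or $R\le CR'$. In both cases $R\le C\Phi'/N$.

**The sharp bound.** By (3) and $Y\le CNR$, we have $(1-Ct)_+D\ge\vartheta e^{-\Lambda}$, where
$$\vartheta(t)=\big(1-C(t+t\Lambda(t)+R)\big)_+\in[0,1].$$
Convexity of the exponential gives $\Lambda'e^{-\Lambda}\ge(1+\Lambda)e^{-\Lambda}-e^{-\Lambda'}$. Therefore
$$\vartheta\Lambda'e^{-\Lambda}\ge(1+\Lambda)e^{-\Lambda}-e^{-\Lambda'}-(1-\vartheta)(1+\Lambda)e^{-\Lambda}.$$
By (1), the last term integrates to at most $CR^2$. Insert this in (6) and bound $V$ by (4). The terms $\frac N2\int\Lambda e^{-\Lambda}$ cancel, leaving
$$\frac N2\int e^{-\Lambda}+Y\le\frac N2\int e^{-\Lambda'}+Y'+CNR^2+CR^2Y'.$$
By Lemma 2 and $R\le C\Phi'/N$, this gives $\Phi\le\Phi'+C\Phi'^2/N$. Take the infimum over the primed profile. The profile of costless trials shows that $\Phi^*\le NX/2$, so part 1 follows.

**Paid trade.** The winner sells $(N\sqrt{v/\psi(c)}-vZ)_+$ samples. Both $v-\sigma_L^2$ and $\psi(c)-c_{\min}$ are at most $Cx_*$. The quantity sold is therefore within $C(Nx_*+Z)$ of $N\sigma_L/\sqrt{c_{\min}}$. Taking expectations proves part 2.

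**Comparison with the planner.** In equilibrium $L=B-V+Y\le B\le NR\le2\Phi$. It remains to bound the planner's loss from below.

Consider a plan with a primed profile and social loss $L'$. Let $\hat s=\min_iv_ic_i$ and $\hat x=2(\sqrt{\hat s}-\sqrt{s_0})$. For both $s=s_0$ and $s=\hat s$, any purchases satisfy
$$N^2/\tau+\sum_ic_in_i\ge N^2/\tau+s(\tau-Z)\ge2N\sqrt s-sZ.$$
Also $s_0\,\mathbb EZ\le c_{\min}\sum_i\mathbb Ek_i\le(1-\omega)Y'$. Hence
$$L'\ge\omega Y',\qquad L'\ge N\,\mathbb E\hat x-\mathbb E[(\hat s-s_0)Z]+\omega Y'. \tag{7}$$

We have $c\le\psi(c)\le c_{\min}+2(c-c_{\min})+C(c-c_{\min})^2$. The lower bound gives $\hat x\le x_*$. The upper bound, applied to the seller attaining $\hat s$, gives $x_*\le2\hat x+C\hat x^2$. By Lemma 2, $\mathbb E\hat x\ge\max\{bR',\,R'/2-CR'^2\}$. Integrating (5) gives $\mathbb E[(\hat s-s_0)Z]\le C\,\mathbb E[x_*Z]\le CR'Y'$.

So (7) yields $L'\ge\omega Y'$ and $L'\ge bNR'-CY'$, which together give $\Phi'\le CL'$. It also yields $L'\ge\omega\Phi'-C\Phi'^2/N$. Taking infima,
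$$\Phi^*\le CL^*,\qquad\omega\Phi^*\le L^*+C(L^*)^2/N. \tag{8}$$
Part 3 follows from (8) and part 1. ∎

### 4.2 Two quality levels

We now take AFJ's prior: the variance is $\sigma_L^2$ with probability $\mu\in(0,1)$ and $\sigma_H^2$ otherwise. The menus consist of all sample trials.

The data need not be Gaussian. A trial of size $m$ reveals $(m-1)_+$ independent observations, with law $P$ if the variance is low and law $Q$ if it is high. We assume that $P\ne Q$ are mutually absolutely continuous, and that $\int(dP/dQ)^\eta\,dP<\infty$ for some $\eta>0$. Constants may now depend on $\mu,P,Q$. Put
$$I(\rho)=-\log\int dP^{1-\rho}dQ^{\rho},\qquad \mathrm{KL}=I'(0)=\int\log\frac{dP}{dQ}\,dP.$$
Gaussian data satisfy these assumptions. With $r=\sigma_H^2/\sigma_L^2$, they have $I(\rho)=\frac12[\rho\log r+\log(1-\rho+\rho/r)]$ and $\mathrm{KL}=\frac12(\log r-1+1/r)$.

Define
$$A=\frac{\sigma_L}{\mu f(c_{\min})\sqrt{c_{\min}}},\qquad J^*=\sqrt{\frac{2A\,\mathrm{KL}}{\gamma}\cdot\frac N{\log N}},\qquad M(\alpha)=\inf_{0<\rho<1}\frac{1-(2-\rho)\alpha}{I(\rho)}.$$
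The function $I$ is concave and continuous on $[0,1]$, positive inside, and zero at both ends. It follows that $M$ is strictly decreasing on $[0,1/2]$. Its endpoint values are $M(0)=1/\max I$, the reciprocal of the Chernoff information, and $M(1/2)=1/(2\,\mathrm{KL})$.

**Theorem 2 (The square-root law).** Let $N\to\infty$ with $K/\log N\to\infty$. Put $J=\min\{K,J^*\}$, and suppose that $\log J/\log N\to\alpha\in[0,1/2]$. Whether or not the buyer keeps the samples, every sequence of equilibria has the following properties.

1. Every positive size played with positive probability is $(1+o(1))M(\alpha)\log N$, uniformly over sellers.
2. The expected number of sellers who offer a trial is $(1+o(1))J$. If $\alpha<1/2$, then for large $N$ all sellers do.
3. $R=(2+o(1))A/J$. For evaluation-only trials, $L=(1+o(1))L^*$.

In particular, when $K\ge J^*$ the expected total number of free samples is
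$$(1+o(1))\sqrt{\frac{A\,N\log N}{2\gamma\,\mathrm{KL}}}.$$

The formula for $M$ has a simple reading. With $J$ active sellers, each has a rent of order $N/J^2$ at stake. To collect it, a good seller must push the posterior probability of poor quality below about $1/J$. More competition raises this standard of proof and also lowers the stake. The second effect is the stronger one.

#### 4.2.1 Proof of Theorem 2

Write $M=M(\alpha)$. For a trial of size $m$, let $n=(m-1)_+$, let $\ell_n=\log(dP^n/dQ^n)$, and let $p$ be the posterior probability of high variance. Thus $p=(1-\mu)/(1-\mu+\mu e^{\ell_n})$, and the posterior mean variance is $v_p=\sigma_L^2+p(\sigma_H^2-\sigma_L^2)$. All estimates below are uniform over sellers.

**The scale of the best gap.** Consider the profile in which $\lfloor J\rfloor$ sellers offer $\lceil C\log N\rceil$ samples and the rest offer none. For such a trial,
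$$\Pr(\text{low variance},\ p>1/N)\le N\,\mathbb E[p(1-p)]\le Ne^{-nI(1/2)}\le\mu/2.$$
By Lemma 1, this profile has $\Lambda'(t)\ge bJ(t-C/N)_+$. Hence $R'\le C/J$ and $\Phi'\le CN/J+CJ\log N\le CN/J$. Theorem 1 now gives $R\le C/J$ in equilibrium.

In the other direction, $1/2\le\Lambda(2R)\le CKR$. Also, a seller with no trial has a gap bounded away from zero. Since $R\to0$, some seller plays a positive size. That size must earn a rent of at least $\gamma$, so (2) gives $NR^2\ge b$. Altogether,
$$R=N^{-\alpha+o(1)},\qquad R\log N\to0,\qquad Ne^{-b/R}\to0. \tag{9}$$

**The value of a trial.** Define the weighted testing error
$$\mathcal E_m=\int\min\{dP^n,\;dQ^n/R\}.$$
It is nonincreasing in $m$, because more observations cannot increase a Bayes risk.

**Lemma 5 (Rent and testing error).** Let $\bar U_i=\mu W_i(\sigma_L^2)$. Uniformly in $m$, the rent $U_i(m)$ from a trial of size $m$ satisfies
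$$\bar U_i-CNR^2\mathcal E_m-CR^2m-o(1)\le U_i(m)\le\bar U_i-bNR^2\mathcal E_m+o(1).$$
In addition, $W_i(v_p)\le CNR^2e^{-bp/R}$.

*Proof.* The last claim follows from $h(t,v_p)\le C(t-bp)_+$ and $D_i\le Ce^{-bt/R}$.

Let $W(p)$ be the integral defining $W_i(v_p)$, restricted to $t\le t_1$ for a small constant $t_1$. By (9), $W(p)=W_i(v_p)+o(1)$ uniformly in $p$. For $t\le t_1$ we have $h(t,v)=\chi(s(t)/v)$, where $\chi=(F/\psi')\circ\psi^{-1}$ is extended by zero below $c_{\min}$. The derivative of $\chi$ is continuous to the right of $c_{\min}$ and starts at $f(c_{\min})/4>0$. For small $t_1$ it follows that
$$h(t,\sigma_L^2)-h(t,v_p)\asymp\frac{s(t)}{\sigma_L^2}-\max\Big\{\frac{s(t)}{v_p},\,c_{\min}\Big\}\asymp\min\{p,t\}.$$
By Lemma 4, (1) and (3),
$$W(0)\asymp NR^2,\qquad W(0)-W(p)\asymp NR^2\min\{p/R,1\}.$$

Let $\Delta(p)=(1-p)W(0)-W(p)$. Since $\mathbb Ep=1-\mu$, we have $\mathbb EW(p)=\mu W(0)-\mathbb E\Delta(p)$. We claim that
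$$bNR^2\min\{p/R,1-p\}-o(1)\le\Delta(p)\le CNR^2\min\{p/R,1-p\}.$$
The upper bound holds because $\Delta(p)$ is at most both $W(0)-W(p)$ and $(1-p)W(0)$. For the lower bound, fix a small constant $p_0$. If $p\le p_0$ and $N$ is large, then $pW(0)\le\frac12(W(0)-W(p))$, so $\Delta(p)\ge\frac12(W(0)-W(p))$. If $p>p_0$, then $W(p)=o(1)$ by (9). This proves the claim.

Finally, Bayes' rule gives
$$\mathbb E\min\{p/R,1-p\}=\int\min\{(1-\mu)\,dQ^n/R,\;\mu\,dP^n\}\asymp\mathcal E_m. \tag{10}$$
The lemma now follows from (2). ∎

**Upper bound on the trial size.** Fix $y>M$ and let $m=\lceil y\log N\rceil$. Some $\rho\in(0,1)$ has $yI(\rho)>1-(2-\rho)\alpha$. For this $\rho$,
$$NR^2\mathcal E_m\le NR^{2-\rho}e^{-nI(\rho)}\to0.$$
Since $y>M$ is arbitrary, Lemma 5 shows that
$$\text{seller $i$'s equilibrium profit}\;\ge\;\bar U_i-(\gamma M+o(1))\log N. \tag{11}$$
By the upper bound in Lemma 5, every size $m$ that is played satisfies
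$$\gamma m+bNR^2\mathcal E_m\le(\gamma M+o(1))\log N. \tag{12}$$
In particular, $m\le(M+o(1))\log N$.

**Lower bound when $\alpha<1/2$.** Fix $0<y<M$ and take $n=\lfloor y\log N\rfloor$. Let $\rho$ maximize $yI(\rho)-\alpha\rho$ on $[0,1]$. We may take $\rho<1$, since the value at $1$ is at most the value at $0$. We use the standard change of measure $dP_\rho=e^{I(\rho)}dP^{1-\rho}dQ^\rho$:
$$\mathcal E_{n+1}=e^{-nI(\rho)}\,\mathbb E_{P_\rho^n}\min\{e^{\rho\ell_n},\;e^{-(1-\rho)\ell_n}/R\}.$$
Under $P_\rho$, the ratio $\ell_n/\log N$ tends in probability to $yI'(\rho)$. This limit equals $\alpha$ if $\rho>0$, and is at most $\alpha$ if $\rho=0$. In both cases the expectation is at least $N^{\alpha\rho-o(1)}$. By monotonicity, every $m\le y\log N$ has
$$NR^2\mathcal E_m\ge N^{1-(2-\rho)\alpha-yI(\rho)-o(1)}.$$
The limiting exponent is positive. For $\rho>0$ this is because $y<M$, and for $\rho=0$ it is because $\alpha<1/2$. So all these sizes, including $m=0$, violate (12).

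**Lower bound when $\alpha=1/2$.** Fix $0<y<M=1/(2\,\mathrm{KL})$, and choose $z$ with $y\,\mathrm{KL}<z<1/2$. For small $\eta>0$ we have $y\log\mathbb E_Pe^{\eta\ell_1}<\eta z$. Markov's inequality then gives $P^n(\ell_n\ge z\log N)\le N^{-b'}$ for all $n\le y\log N$, with some $b'>0$. It also gives $Q^n(\ell_n\ge z\log N)\le N^{-z}$.

Outside this event, $p/R\ge N^{1/2-z-o(1)}$. Since $NR^2=N^{o(1)}$, the last claim of Lemma 5 gives $U_i(m)=o(1)$ for all $m\le y\log N$. Every positive size in this range therefore loses money. This completes the proof of part 1.

**The number of trials.** A positive size that is played must cover its cost, so part 1 and (2) give $NR^2\ge b\log N$. By part 1 and (12), such a size has $NR^2\mathcal E_m=o(\log N)$. Hence $\mathcal E_m\to0$. By (10), with probability tending to one either $p=o(R)$ or $p=1-o(1)$. Since $\mathbb Ep=1-\mu$, the first alternative has probability $\mu+o(1)$.

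When $v=\sigma_L^2$, the density of the gap at zero is
$$g_0=\frac{f(c_{\min})\sqrt{c_{\min}}}{2\sigma_L}=\frac1{2\mu A}.$$
Let $\hat J$ be the expected number of sellers who offer a trial. For each fixed $w>0$ we obtain
$$\Lambda(wR)=(1+o(1))\,\nu w,\qquad\text{where }\nu=\mu g_0\hat JR.$$
By Lemma 2, $\int_0^{X/R}e^{-\Lambda(wR)}\,dw\to1$, and the integrand is at most $Ce^{-bw}$. Dominated convergence along subsequences forces $\nu\to1$. That is, $R\sim2A/\hat J$.

By (1), (3) and Lemma 4, $D_i(wR)\to e^{-w}$. By Lemma 1, $h(wR,\sigma_L^2)/R\to g_0w/2$. Dominated convergence gives
$$\bar U_i\sim\tfrac12\mu g_0NR^2\sim AN/\hat J^2.$$
By Lemma 5, every positive size that is played earns the rent $(1+o(1))AN/\hat J^2$.

If $\alpha<1/2$, all sellers offer trials, and $\hat J=K=J$ for large $N$. If $\alpha=1/2$, each trial costs $(1+o(1))\gamma M\log N$, and $\gamma M\log N=AN/(J^*)^2$. Since trials cover their cost, $\hat J\le(1+o(1))J^*$. If moreover $\hat J<K$, then some seller plays $m=0$ and has profit $o(1)$, so (11) gives $\hat J\ge(1-o(1))J^*$. In all cases $\hat J\sim J$. This proves part 2 and the formula for $R$.

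**Efficiency.** Summing the rents from positive sizes gives $V\ge(1-o(1))AN/\hat J=(1-o(1))NR/2$. For evaluation-only trials, $L=NR-V+Y\le(1+o(1))\Phi$. Since $L^*\le NR=o(N)$, Theorem 1 and (8) give $\Phi\le(1+o(1))L^*$. ∎

### 4.3 A continuum of quality levels

With two levels, a logarithmic trial separates good sellers from bad ones. With a continuum, the buyer must separate the best sellers from those that are only slightly worse.

In this subsection the data are Gaussian. The excess variance $\xi=\sigma_i^2-\sigma_L^2$ has a common prior satisfying
$$\Pr(\xi\le u)\asymp u^\beta\qquad\text{for }0<u\le\sigma_H^2-\sigma_L^2, \tag{13}$$
for some $\beta>0$. A density bounded above and below has $\beta=1$. Constants may now depend on the prior.

A *sequential trial* draws samples one at a time, and stops according to an announced bounded stopping rule for the contrasts. It then reports an announced function of the contrasts, which may be all of them or a flattering selection. If it draws $m$ samples, its cost is $\gamma\,\mathbb Em$, and $k\le m$. Let $T=Y/\gamma$ be the expected total number of samples drawn for trials.

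**Theorem 3 (Power laws).** The following hold for all sufficiently large $N$, whether or not the buyer keeps the samples.

1. Let the menus consist of all sample trials, and let $K\ge N^{(1+\beta)/(4+\beta)}$. In every equilibrium, each positive size that is played is $\asymp N^{2/(4+\beta)}$. The expected number of sellers who offer a trial is $\asymp N^{(1+\beta)/(4+\beta)}$, and
$$T\asymp NR\asymp N^{(3+\beta)/(4+\beta)}.$$
2. Every profile of sequential trials has $\Phi\ge bN^{3/4}$. Suppose that $\beta<2$ and $K\ge N^{(1+\beta)/4}$. There is a sequential trial $e_N$ such that, if the menus consist of sequential trials and contain $e_N$, every equilibrium has
$$T\asymp NR\asymp N^{3/4}.$$

By (8), the lower bound in part 2 also applies to the planner, under the conditions of Theorem 1(3). A platform need not require early stopping to obtain the improvement. It is enough to make it available.

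#### 4.3.1 Proof of Theorem 3

Write $\Pr_\xi$ for probability given $\xi$. Let $\hat\xi=v-\sigma_L^2$ be the posterior mean of $\xi$.

**Lemma 6 (A variance test).** Let $0<u\le1$ and $n\ge u^{-2}$. Let $E$ be the event that the average of $n$ squared contrasts is at most $\sigma_L^2+2u$. Then $\Pr(E)\le Cu^\beta$ and $\mathbb E[\xi\mathbf 1_E]\le Cu^{1+\beta}$. If $\xi\le u$, then $\Pr_\xi(E^c)\le2\sigma_H^4/(nu^2)$.

*Proof.* The last claim is Chebyshev's inequality. For the others we use $\Pr(\chi_n^2\le(1-y)n)\le e^{-ny^2/4}$ (Laurent and Massart, 2000). It gives $\Pr_\xi(E)\le e^{-bj^2}$ whenever $\xi\ge ju$ and $j\ge3$. Sum over the intervals $ju\le\xi<(j+1)u$ and apply (13). ∎

**Upper bounds on the potential.** Suppose that a trial reports an event $E$ with
$$\Pr(E)\ge b\delta^\beta,\qquad\mathbb E[\xi\mathbf 1_E]\le C\delta^{1+\beta}. \tag{14}$$
By Lemma 1, a seller using it has
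$$G(t)\ge b\,\mathbb E[(t-C\hat\xi)\mathbf 1_E]=b\,\mathbb E[(t-C\xi)\mathbf 1_E],$$
and so $G(t)\ge b\delta^\beta(t-C\delta)_+$. If $\lfloor\delta^{-1-\beta}\rfloor$ sellers use this trial, then $R'\le\int e^{-\Lambda'}\le C\delta$.

For part 1, let $\delta=N^{-1/(4+\beta)}$. By Lemma 6, a sample trial of size $\lceil C\delta^{-2}\rceil$ satisfies (14). Hence $\Phi^*\le CN\delta+C\delta^{-3-\beta}\le CN\delta$.

For part 2, let $\delta=N^{-1/4}$ and $a_j=2^j\delta$. Let $j_0$ be the largest $j$ with $a_j\le1$. The trial $e_N$ runs the stages $j=j_0,j_0-1,\dots,0$ and stops at the first failure. Stage $j$ applies the test of Lemma 6 with $u=a_j$ to $\lceil C_0(j+1)^2a_j^{-2}\rceil$ fresh contrasts.

For a large constant $C_0$, a seller with $\xi\le\delta$ passes all stages with probability at least $1/2$. By Lemma 6 for the last stage, the event of passing all stages satisfies (14). Stage $j$ is reached with probability at most $Ca_j^\beta$. As $\beta<2$,
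$$\mathbb Em\le1+C\sum_{j\le j_0}(j+1)^2a_j^{\beta-2}\le C\delta^{\beta-2}.$$
Hence $\Phi^*\le CN\delta+C\delta^{-3}\le CN\delta$.

In both parts, with the corresponding $\delta$, Theorem 1 shows that every equilibrium has
$$R\le C\delta,\qquad T\le CN\delta. \tag{15}$$

**Lemma 7 (Limits of certification).** For a sample trial of size $m\ge1$ and all $u>0$,
$$\Pr(\hat\xi\le u)\le Cu^\beta\min\{1,(mu^2)^{1+\beta}\}.$$
For a sequential trial and all $u$ below a small constant, $\Pr(\hat\xi\le u)\le Cu^2\,\mathbb Em$.

*Proof.* Let $E=\{\hat\xi\le u\}$ and $q=\Pr(E\mid\xi\le2u)$. We have $\mathbb E[\xi\mathbf 1_E]\le u\Pr(E)$, so Markov's inequality gives
$$\Pr(E)\le2q\Pr(\xi\le2u)\le Cqu^\beta. \tag{16}$$
We may assume $q>0$. By (13), $\mathbb E[\xi\mathbf 1\{\xi\le w\}]\ge bw^{1+\beta}$ for $0<w\le\sigma_H^2-\sigma_L^2$. On the other hand, $\mathbb E[\xi\mathbf 1_E]\le Cqu^{1+\beta}$. So for each such $w$ there is a value $\xi'\le w$ with
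$$\Pr\nolimits_{\xi'}(E)\le Cq(u/w)^{1+\beta}. \tag{17}$$

*Sample trials.* Take $w=w_0/\sqrt m$ for a small constant $w_0$. If $2u>w$, the claim follows from (16) and $q\le1$. Suppose that $2u\le w$ and $\xi\le2u$. The ratio $r$ of the variances at $\xi$ and $\xi'$ is $1+O(w)$. For one contrast, the third moment of the likelihood ratio under $\xi'$ is
$$r^{-1}(3-2r)^{-1/2}=1+O(w^2).$$
For the whole trial this moment is therefore at most $C$. Hölder's inequality gives $\Pr_\xi(E)\le C\Pr_{\xi'}(E)^{2/3}$. Average over $\xi\le2u$ and apply (17). This gives $q\le C(u/w)^{2(1+\beta)}$, and (16) completes this case.

*Sequential trials.* Take $w$ to be a large constant multiple of $u$, so that (17) gives $q':=\Pr_{\xi'}(E)\le q/2$. For $\xi\le2u$, the divergence between single contrasts at $\xi$ and $\xi'$ is at most $Cu^2$. Let $\mathrm{kl}$ denote binary relative entropy. Wald's identity and data processing give
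$$\mathrm{kl}\big(\Pr\nolimits_\xi(E),q'\big)\le Cu^2\,\mathbb E_\xi m$$
(see Kaufmann, Cappé and Garivier, 2016, Lemma 1). Average over $\xi\le2u$ and use convexity:
$$Cu^2\,\mathbb E[m\mid\xi\le2u]\ge\mathrm{kl}(q,q')\ge q\log(q/q')-q+q'\ge(\log2-\tfrac12)q.$$
Multiply by $\Pr(\xi\le2u)$ and apply (16). ∎

**Matching lower bounds.** By Lemma 1, every trial has $G(t)\le Ct\Pr(\hat\xi\le Ct)$.

For part 1, we combine this with Lemma 7, (1) and (2). A trial of size $m\ge1$ earns a rent of at most
$$CN\int G(t)e^{-bt/R}\,dt\le CNR^{2+\beta}\min\{1,(mR^2)^{1+\beta}\}.$$
If this size is played, its rent is at least $\gamma m$. Therefore
$$\gamma\le CNR^{4+\beta}\min\{(mR^2)^{-1},(mR^2)^\beta\}. \tag{18}$$
Some positive size is played, because $R\to0$ while a seller with no trial has a gap bounded away from zero. The minimum in (18) is at most one, so $R\ge b\delta$. With (15) this gives $R\asymp\delta$. Then (18) forces $m\asymp\delta^{-2}$ for every positive size played.

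Let $\hat J$ be the expected number of sellers who offer a trial. By Lemmas 2 and 7, $1/2\le\Lambda(2R)\le C\hat JR^{1+\beta}$. By (15), $\hat J\le CN\delta^3=C\delta^{-1-\beta}$. So $\hat J\asymp\delta^{-1-\beta}$ and $T\asymp\delta^{-3-\beta}=N\delta$.

For part 2, consider any profile of sequential trials. If $R$ exceeds a small constant, then $\Phi\ge bN$. Otherwise Lemma 7 gives $1/2\le\Lambda(2R)\le CR^3T$, and so $\Phi\ge b(NR+R^{-3})\ge bN^{3/4}$. In equilibrium, $R^3T\ge b$ and (15) together give $R\asymp N^{-1/4}$ and $T\asymp N^{3/4}$. ∎

### 4.4 Costless samples that the buyer keeps

Theorems 1–3 hold for every fixed positive sampling cost, apart from the comparison with the planner for retained trials. At zero cost, retention changes the outcome.

**Proposition 2 (Collapse of paid trade).** In the market of Section 4.2, suppose that sample trials cost nothing and the buyer keeps them. For every $\varepsilon>0$ and every sufficiently large $N$, there is a $K_0$ such that, for $K\ge K_0$, the expected number of samples sold is at most $\varepsilon N$ in every equilibrium.

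Equilibria exist here. For example, two sellers can each give away enough to satisfy the buyer.

*Proof.* At most $\sigma_H^2(N/\sqrt{s_0}-Z)_+$ samples are sold. Suppose that the expected sale exceeds $\varepsilon N$. Then, for $\varepsilon'=b\varepsilon$, the event $E_1=\{Z\le(1-\varepsilon')N/\sqrt{s_0}\}$ has probability at least $\varepsilon'$. Let $\bar v$ be the prior mean variance, and let $E_2=\{v_j\ge\bar v\text{ for all }j\}$.

Condition on sizes for which $E_1$ is possible. These sizes sum to at most $CN$. Each size has $\Pr(v_j\ge\bar v)>0$, and size zero has $v_j=\bar v$. So the conditional probability of $E_2$ is at least some $b_N>0$ that does not depend on $K$. Both events are increasing in the independent variables $v_j$, and such events are positively correlated (Harris, 1960). Hence $\Pr(E_1\cap E_2)\ge\varepsilon'b_N$.

There is a size $m_\varepsilon$, independent of $N$ and $K$, that with positive probability yields a score below both $\bar vc_{\min}$ and $(1+\varepsilon'/2)^2s_0$. Let any seller deviate to this size. Its rivals alone satisfy the conditions defining $E_1$ and $E_2$ with probability at least $\varepsilon'b_N$. When they do, and the deviator draws such a score, it wins. It then sells at least $\sigma_L^2\varepsilon'N/(2\sqrt{s_0})-m_\varepsilon\ge1$ samples, for large $N$.

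By Proposition 1, every seller can thus secure a positive profit that does not depend on $K$. Total profit is at most $CN$, which is a contradiction for large $K$. ∎

## 5 Conclusion

When free samples have a positive production cost, competition supplies nearly the right amount of evidence about quality. Every equilibrium approximately minimizes one potential. In the markets we solved, the data given away is a vanishing share of the data sold, even when the buyer may keep it. Its amount is set by the statistical difficulty of identifying the best sellers: $\sqrt{N\log N}$ for two quality levels, $N^{4/5}$ for a positive density of levels, and $N^{3/4}$ with early stopping.

Several questions remain open. We do not know the best constant in Theorem 1(3), or the leading constants in Theorem 3. Like AFJ, we assume that sellers commit before learning their quality. Informed sellers could also signal through the size of the trial. Our trials cover announced selection of samples, but not secret selection. Finally, a buyer who compared samples across sellers could detect bias as well as noise, and each trial would then carry information about the seller's rivals.
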